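\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{setting}[theorem]{MP Setting}
\numberwithin{equation}{section}

\newcommand{\fl}{\mathrm{fl}}
\newcommand{\rp}[1]{\langle #1\rangle}
\newcommand{\T}{\top}

\title{A Short Rounding Error Analysis of\\ Mixed Precision Householder QR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Householder QR accumulates its inner products in high precision, the low
precision part of its error bound does not depend on the number of rows. We give
a short, self-contained proof of this theorem in the form stated by Yang, Fox,
and Sanders. The proof uses one estimate, for the first column of the computed
reflector, and one inequality for matrix products. It gives explicit constants
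and discards no higher order terms.
\end{abstract}

\section{Introduction}\label{sec:intro}

Low precision arithmetic is fast, but a long inner product can exhaust its
accuracy. Current hardware responds by accumulating sums in a higher precision
than the one used for storage. For the Householder (HH) QR factorization of an
$m\times n$ matrix, this moves the dependence on $m$ from the low precision unit
round-off $u^{(l)}$ to the high precision one, $u^{(h)}$. The main theorem of
Yang, Fox, and Sanders \cite[Theorem~4.1]{YFS} makes this precise. With
$\varepsilon=\tilde\gamma^{(l)}_{10n}+n\tilde\gamma^{(h)}_{m}$ (see
Table~\ref{tab:notation}), the errors in the computed thin factors of a full
rank matrix $A$ satisfy
\begin{equation}\label{eq:goal}
\begin{aligned}
\|\Delta R[:,j]\|_2&\le\varepsilon\|A[:,j]\|_2, &\qquad
\|\Delta R\|_F&\le\varepsilon\|A\|_F,\\
\|\Delta Q[:,j]\|_2&\le\varepsilon, &
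\|\Delta Q\|_F&\le n^{1/2}\varepsilon .
\end{aligned}
\end{equation}

Bounds of this type go back to Wilkinson \cite[Chapter~3]{Wilkinson} and to
Lawson and Hanson \cite[Chapters~15--17]{LH}. The shortest complete argument we
know is Higham's analysis for a single precision \cite[Section~19.3]{Higham},
which \cite{YFS} adapts to two precisions. A probabilistic version is given in
\cite{CH}, and Benner, K\"ohler, Liu, and Oktay \cite{BKLO} recently analyzed
another mixed precision variant. The analyses in \cite{Higham,YFS,BKLO} first
bound the errors in the HH vector $v$ and the HH constant $\beta$ separately,
and then carry both through the update.

Our proof looks only at the product $\beta v$, which is the first column of
$\beta vv^\T$ and determines that matrix. The divisor that normalizes $v$
cancels in this product, even in floating point arithmetic. As a result, a
computed HH step is \emph{exactly} the true step with three diagonal matrices
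close to $I$ inserted. One inequality for products then bounds both a single
step and the whole factorization.

Section~\ref{sec:background} sets up the arithmetic, and
section~\ref{sec:algo} describes the algorithm and the usual argument.
Section~\ref{sec:mp} proves \eqref{eq:goal} and deduces the corresponding bound
for Tall-and-Skinny QR (TSQR). The example in section~\ref{sec:example} shows
why the reference factors in \eqref{eq:goal} must be defined with care. Apart
from the basic error bound for one rounding, no result is quoted.

\section{Background: Rounding errors that add}\label{sec:background}

Table~\ref{tab:notation} collects the notation. As in \cite{YFS}, we assume that
no overflow or underflow occurs.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\ \hline
$x_i$, $A[:,j]$, $e_j$, $I_{m\times n}$ & Entry, column, $j$th unit vector, $[e_1\ \cdots\ e_n]$\\
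$\|\cdot\|$, $\|\cdot\|_F$ & Vector or operator 2-norm, Frobenius norm\\
$\fl(z)$, $\hat z$ & Computed value of $z$\\
$u$, $\eta$ & Short for $u^{(l)}$ and $mu^{(h)}$\\
$\gamma_k^{(q)}$ & $ku^{(q)}/(1-ku^{(q)})$, defined when $ku^{(q)}<1$\\
$\tilde\gamma_k^{(q)}$ & $\gamma_{ck}^{(q)}$ for a small integer constant $c$\\
$\rp{t}$ & Some number in $[e^{-t},e^{t}]$\\
$D_t$ & Some diagonal matrix with diagonal entries in $[e^{-t},e^{t}]$\\ \hline
\end{tabular}
\caption{Notation. Each occurrence of $\rp{t}$ or $D_t$ may have a different value.}
\label{tab:notation}
\end{table}

\subsection{Floating point operations on a logarithmic scale}

We measure relative errors logarithmically, as Olver \cite{Olver} proposed, and
write them in the style of Stewart's error counters
\cite[Section~3.4]{Higham}. Read from left to right, the rules are
\begin{equation}\label{eq:rules}
\rp{s}\rp{t}^{\pm1}=\rp{s+t},\qquad
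\sqrt{\rp{t}}=\rp{t/2},\qquad
\rp{t}a+\rp{t}b=\rp{t}(a+b)\quad\text{if }a,b\ge0 .
\end{equation}
Rounding to nearest in precision $q$ satisfies
$|\fl(z)-z|\le u^{(q)}\min\{|z|,|\fl(z)|\}$
\cite[Theorems~2.2 and~2.3]{Higham}. Since $1+t\le e^t$, each arithmetic
operation, square root, or cast down therefore returns its exact result times
$\rp{u^{(q)}}$.

\subsection{The mixed precision inner product}

We use the arithmetic of \cite[MP Setting~2.3 and Theorem~4.1]{YFS}.

\begin{setting}\label{set:mp}
All data are stored in precision $l$. An inner product forms its products
exactly, adds them in precision $h$ in any order, and rounds the sum to
precision $l$. Every other operation is performed in precision $l$.
\end{setting}

For vectors of length at most $m$, each product passes through fewer than $m$
high precision roundings and one low precision rounding. Hence
\begin{equation}\label{eq:dot}
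\fl(x^\T y)=x^\T D_{u+\eta}\,y .
\end{equation}

\subsection{Products of perturbed matrices}

Write
\[
\hat X\approx_t X\qquad\text{if}\qquad
\|X\|\le1\quad\text{and}\quad\|\hat X-X\|\le e^t-1 .
\]
For example, $D_t\approx_t I$. The subscripts add under multiplication. This is
the two-factor case of a familiar inequality
\cite[Lemmas~3.6 and~3.7]{Higham}.

\begin{lemma}\label{lem:prod}
If $\hat X\approx_s X$ and $\hat Y\approx_t Y$, then $\hat X\hat Y\approx_{s+t}XY$.
\end{lemma}

\begin{proof}
We have $\|XY\|\le1$ and $\|\hat Y\|\le e^t$, so
$\hat X\hat Y-XY=(\hat X-X)\hat Y+X(\hat Y-Y)$ has norm at most
$(e^s-1)e^t+e^t-1=e^{s+t}-1$.
\end{proof}

\section{The algorithm and its existing error analyses}\label{sec:algo}

\subsection{Householder QR (HQR): Algorithm}

We analyze \cite[Algorithms~2 and~3]{YFS}. From a vector $x\ne0$, with
$\operatorname{sign}(0)=1$, the algorithm computes
\begin{equation}\label{eq:hh}
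\sigma=-\operatorname{sign}(x_1)\sqrt{x^\T x},\qquad
p=x_1-\sigma,\qquad
\beta=-p/\sigma,\qquad
v_1=1,\quad v_i=x_i/p\ \ (i>1).
\end{equation}
It applies $P=I-\beta vv^\T$ to a vector $b$ by evaluating
\begin{equation}\label{eq:apply}
y=b-\bigl(\beta\,(v^\T b)\bigr)v .
\end{equation}

In exact arithmetic, $w:=\beta v$ equals $e_1-x/\sigma$. As $x/\sigma$ is a unit
vector with $x_1/\sigma\le0$, we have $\|w\|^2=2w_1>0$. Since $w_1=\beta$,
\begin{equation}\label{eq:proj}
\beta vv^\T=\frac{ww^\T}{w_1}=2\Pi,
\end{equation}
where $\Pi$ is the orthogonal projector onto the span of $w$. Thus $P=I-2\Pi$ is
symmetric and orthogonal. Its first column is $e_1-w=x/\sigma$, so
$Px=\sigma e_1$. The form $I-ww^\T/w_1$ is the one used in LINPACK
\cite{LINPACK}. Here it serves only for the analysis.

HQR overwrites $A\in\mathbb R^{m\times n}$, $m\ge n$, in steps $k=1,\dots,n$.
Step $k$ works on rows $k$ through $m$. It takes $x$ from column $k$, evaluates
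\eqref{eq:hh}, replaces $x$ by $\hat\sigma e_1$, and applies \eqref{eq:apply} to
the later columns. If $x=0$, the step is skipped. The top $n$ rows of the final
array form $\hat R$. To obtain $\hat Q$, the stored transformations are applied
by \eqref{eq:apply} to the columns of $I_{m\times n}$, in the order
$k=n,\dots,1$.

\subsection{HQR: The reference factors}

Let $P_k=\operatorname{diag}(I_{k-1},P)$, where $P$ is the exact reflector for
the vector $x$ that the floating point computation meets at step $k$. For a
skipped step let $P_k=I$. Define
\begin{equation}\label{eq:ref}
U=P_1\cdots P_n,\qquad Q=UI_{m\times n},\qquad R=Q^\T A,\qquad
\Delta Q=\hat Q-Q,\qquad\Delta R=\hat R-R .
\end{equation}
This choice is Wilkinson's. It is explicit in \cite[Theorem~19.4]{Higham}, and
it is the one made by the argument in \cite[Sections~3.1.2 and~4.1.1]{YFS}. The
columns of $Q$ are exactly orthonormal, but $R$ need not be exactly triangular.
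If $Q$ and $R$ were instead read as the exact QR factors of $A$, then
\eqref{eq:goal} would be false; see section~\ref{sec:example}.

\subsection{HQR: The usual argument}

The proof in \cite{YFS} follows \cite[Lemmas~19.1--19.3]{Higham}. It bounds the
errors in $\sigma$, $p$, $\beta$, and $v$ in turn, using rules for combining
$\gamma$ terms in one and in two precisions. It then derives a componentwise
bound for \eqref{eq:apply}, passes to norms, and builds a rank-one backward
error matrix from the result. Finally, it applies a Frobenius norm product lemma
and simplifies under a smallness assumption.

Below, the single estimate \eqref{eq:w} replaces those for $p$, $\beta$, and
$v$. The identity \eqref{eq:exact} replaces the componentwise bound and the
rank-one construction. The $\gamma$ terms appear only at the end, to put the
result in the form \eqref{eq:goal}.

\section{Mixed precision error analysis}\label{sec:mp}

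\subsection{HQR with high precision inner products}

\paragraph{One transformation.}
Set
\[
\tau=28u+5\eta=28u^{(l)}+5mu^{(h)} .
\]

\begin{lemma}\label{lem:step}
Let $x\ne0$ have length at most $m$, and let $P$ be its exact reflector. Under
MP Setting~\ref{set:mp}, let $\hat y$ be the computed result of \eqref{eq:hh}
and \eqref{eq:apply} for a vector $b$, or else let $b=x$ and
$\hat y=\hat\sigma e_1$. Then $\hat y=Gb$ for a matrix $G\approx_\tau P$, which
may depend on $b$.
\end{lemma}

\begin{proof}
By \eqref{eq:dot} and \eqref{eq:rules}, $\fl(x^\T x)=\rp{u+\eta}\,x^\T x$.
Taking the rounded square root gives
\[
\hat\sigma=\rp{s}\sigma,\qquad s=\tfrac12(u+\eta)+u .
\]
So $\hat\sigma e_1=\rp{s}Px$, which settles the second case because $s\le\tau$.

For the first case, let $\hat w=\hat\beta\hat v$, with the product taken
exactly. The divisor $\hat p=\rp{u}(x_1-\hat\sigma)$ is nonzero by the choice of
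sign, and it cancels for $i>1$:
\[
\hat w_1=-\rp{u}\frac{\hat p}{\hat\sigma}=\rp{2u}\Bigl(1-\frac{x_1}{\hat\sigma}\Bigr),
\qquad
\hat w_i=-\rp{2u}\frac{\hat p}{\hat\sigma}\,\frac{x_i}{\hat p}=-\rp{2u}\frac{x_i}{\hat\sigma}.
\]
Since $-x_1/\sigma\ge0$, replacing $\hat\sigma$ by $\sigma$ changes each of
these by a factor $\rp{s}$. Therefore
\begin{equation}\label{eq:w}
\hat w=D_{s+2u}\,w .
\end{equation}
Because $\hat v_1=1$, the first equality in \eqref{eq:proj} also holds for the
computed quantities, and so
$\hat\beta\hat v\hat v^\T=\hat w\hat w^\T/\hat w_1=2D_{2s+4u}\,\Pi\,D_{s+2u}$.

Each entry of \eqref{eq:apply} takes one inner product, two multiplications, and
one subtraction. Hence
\begin{equation}\label{eq:exact}
\hat y=D_u\bigl(b-D_{2u}\,\hat\beta\hat v\hat v^\T D_{u+\eta}\,b\bigr)
=D_u\bigl(I-2M\bigr)b,\qquad M=D_{2s+6u}\,\Pi\,D_{s+3u+\eta}.
\end{equation}
Lemma~\ref{lem:prod} gives $M\approx_t\Pi$ with $t=3s+9u+\eta$. As
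$2(e^t-1)\le e^{2t}-1$, it follows that $I-2M\approx_{2t}P$. Lemma~\ref{lem:prod}
now gives $G:=D_u(I-2M)\approx_{u+2t}P$, and $u+2t=28u+5\eta$.
\end{proof}

\paragraph{The whole factorization.}
It remains to multiply the steps together.

\begin{theorem}\label{thm:main}
Let $A\in\mathbb R^{m\times n}$, $m\ge n$, be stored in precision $l$, and let
$\hat Q,\hat R$ be computed by HQR under MP Setting~\ref{set:mp}. With the
definitions \eqref{eq:ref}, for $j=1,\dots,n$,
\begin{equation}\label{eq:main}
\|\Delta R[:,j]\|\le(e^{j\tau}-1)\|A[:,j]\|,\qquad
\|\Delta Q[:,j]\|\le e^{j\tau}-1 .
\end{equation}
In particular, all four bounds in \eqref{eq:goal} hold with
$\varepsilon=\gamma^{(l)}_{50n}+n\gamma^{(h)}_{8m}$ whenever $\varepsilon\le1$.
\end{theorem}

\begin{proof}
Let $a_j=A[:,j]$, and let $r_j\in\mathbb R^m$ be $\hat R[:,j]$ padded with
zeros. Only steps $1,\dots,j$ act on column $j$ of $A$. The same is true when
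$\hat Q$ is formed from $e_j$, since the transformations with $k>j$ meet a zero
subvector. By Lemma~\ref{lem:step}, step $k\le j$ multiplies the column by a
matrix $\approx_\tau P_k$, namely $\operatorname{diag}(I_{k-1},G)$, or $I$ if
the step is skipped. For $k>j$ the matrix $P_k$ fixes $r_j$ and $e_j$, which
vanish below row $j$. Thus, for some $G_k\approx_\tau P_k$ and
$G_k'\approx_\tau P_k$,
\[
r_j=(P_n\cdots P_{j+1}G_j\cdots G_1)\,a_j,\qquad
\hat Q[:,j]=(G_1'\cdots G_j'P_{j+1}\cdots P_n)\,e_j .
\]
By Lemma~\ref{lem:prod}, the products in parentheses are $\approx_{j\tau}U^\T$
and $\approx_{j\tau}U$. This proves \eqref{eq:main}, because $\Delta R[:,j]$
consists of the first $n$ entries of $r_j-U^\T a_j$ and
$\Delta Q[:,j]=\hat Q[:,j]-Ue_j$.

Finally, $\varepsilon\ge n(50u+8\eta)\ge\frac85n\tau$. For $\varepsilon\le1$,
convexity gives $e^{n\tau}-1\le(e^{5/8}-1)\varepsilon\le\varepsilon$. Summing
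squares over the columns gives the Frobenius norm bounds.
\end{proof}

This is \cite[Theorem~4.1]{YFS} with $c=5$ in $\tilde\gamma^{(l)}_{10n}$ and
$c=8$ in $\tilde\gamma^{(h)}_m$. The condition $\varepsilon\le1$ is not a new
restriction, since Lemma~2.4 and the proof of Lemma~3.3 in \cite{YFS} require
each of the two terms to be at most $1/2$. The bounds \eqref{eq:main} need no
such condition, no assumption on the rank of $A$, and no relation between the
two precisions.

The proof bounds all $m$ entries of $r_j-U^\T a_j$. Multiplying this vector by
$U$ gives the backward error form as well:
\[
A+\Delta A=Q\hat R,\qquad\|\Delta A[:,j]\|\le(e^{j\tau}-1)\|A[:,j]\| .
\]

\subsection{TSQR with high precision inner products}

Let $m=2^Lm_0$ with $m_0\ge n$. Level $0$ of TSQR applies HQR to $2^L$ blocks of
$m_0$ rows. Each of the levels $1,\dots,L$ stacks the resulting triangular
factors in pairs and applies HQR to these $2n\times n$ matrices. We regard this
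as done in place, with each triangular factor left in the top $n$ rows of its
block. Then $\hat Q$ is obtained by applying all the transformations to
$I_{m\times n}$ in reverse order. Define $Q$ and $R$ by \eqref{eq:ref}, where
$U$ is now the product of all the exact reflectors in the order of their
construction. The analysis for a single precision is due to Mori, Yamamoto, and
Zhang \cite{MYZ}, and the mixed precision bound is in
\cite[Section~4.1.3]{YFS}.

\begin{corollary}
For TSQR under MP Setting~\ref{set:mp}, the bounds \eqref{eq:goal} hold with
\[
\varepsilon=e^T-1,\qquad T=28(L+1)nu^{(l)}+5n(m_0+2Ln)u^{(h)} .
\]
\end{corollary}

\begin{proof}
The $k$th steps of the blocks in one level act on disjoint sets of rows. The
relation $\approx_t$ is preserved by direct sums, so together these steps
multiply a column by one matrix that is $\approx_\tau$ the product of their
exact reflectors. (Where a step does not act on a finished column, take $G=P$,
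which fixes it.) Here $\tau$ is evaluated with $m$ replaced by $m_0$ at level
$0$ and by $2n$ at the other levels. There are $n$ such matrices per level, and
their subscripts sum to $T$. Apply Lemma~\ref{lem:prod} as in
Theorem~\ref{thm:main}.
\end{proof}

\section{Numerical example}\label{sec:example}

The following example, which can be checked by hand, shows that no bound of the
form \eqref{eq:goal} holds relative to the exact QR factors of $A$. Take binary
formats with $u\le2^{-4}$ and $u^{(h)}\le u^2$. Let $\alpha$ be the power of two
with $u/8<\alpha^2\le u/2$. Then $1+\alpha^2$ is exact in precision $h$ and
rounds to $1$ in precision $l$, while $1-\alpha$ is exact in precision $l$. HQR
transforms the nonsingular matrix $A$ below as follows:
\[
A=\begin{bmatrix}0&0&1\\1&1&0\\ \alpha&0&0\end{bmatrix}
\xrightarrow{\ \hat\beta=1,\ \hat v=(1,1,\alpha)^\T\ }
\begin{bmatrix}-1&-1&0\\0&0&-1\\0&-\alpha&-\alpha\end{bmatrix}
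\xrightarrow{\ \hat\beta=1,\ \hat v=(1,-1)^\T\ }
\begin{bmatrix}-1&-1&0\\0&-\alpha&-\alpha\\0&0&-1\end{bmatrix}.
\]
Step 3 changes only the last row, so $\hat R[2,3]=-\alpha$. When $\hat Q$ is
formed, the second transformation sends $e_2$ to $e_3$, and the first then gives
$\hat Q[1,2]=-\alpha$.

In any exact factorization $A=Q_*R_*$, the second column of $Q_*$ lies in the
span of the first two columns of $A$. Hence $Q_*[1,2]=0$, and
$R_*[2,3]=Q_*[:,2]^\T e_1=0$. Both computed factors are therefore off by at
least $\alpha>\sqrt{u/8}$ in one column, although $\|A[:,3]\|=1$. This exceeds
any fixed multiple of $u$ once $u$ is small. For fp32 and fp64, $\alpha=2048u$,
whereas the errors \eqref{eq:ref} are below $151u$ by Theorem~\ref{thm:main}.

\section{Conclusion}

The mixed precision error bound for HQR follows from one estimate for $\beta v$
and the fact that errors on a logarithmic scale add under multiplication. The
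bound is that of \cite{YFS}, and the logarithmic scale, the formula
\eqref{eq:proj}, and the product inequality are classical. Our contribution is
the shorter route through \eqref{eq:w} and \eqref{eq:exact}, which also makes
the constants explicit. We have not tried to minimize those constants. The
separate estimates in \cite{YFS} for algorithms based on the WY representation
are not treated here.

\end{document}
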